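# A Dimension-Free Compression Theory for the Dynamical Lottery Ticket Hypothesis and Neural Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized network of width $n$ follows the training of a much wider one with mean-square error of order $1/n$. Moment matching improves this law enormously when the inputs have small fixed dimension, but its guarantees are empty in high dimension. We determine how much improvement survives, for two-layer networks with analytic activation and Gaussian initialization, trained by SGD over a bounded horizon.

Suppose that describing an input to resolution $\delta$ takes $\delta^{-p}$ linear coordinates or $\delta^{-q}$ bits. We prove that the network contains a weighted subnetwork of width $n$, chosen before any label is seen, that follows its training with error $n^{-1-\gamma+o(1)}$. Here $\gamma=\min\{2/p,\,(2-q)/(p-q)\}$ for $q<2$, and $\gamma=0$ for $q>2$. No constant depends on the dimension, and the exponent is optimal.

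For inputs with a power-law spectrum $j^{-a}$, we also find the best exponent over all initializations of a weighted narrow network. It equals $2a-1$ for $a>2$ and drops to the random-initialization value $1$ for $a<2$.

## 1 Introduction

Width is an expensive way to buy accuracy. At a fixed training horizon, the mean-square gap between a random network of width $n$ and its infinite-width limit obeys the scaling law

$$\mathcal E\propto n^{-\alpha},\qquad \alpha=1 .$$

Wang et al. (2026a) showed that this law can be beaten. They reweight a few neurons so as to match the moments of all of them. Under an analyticity assumption on the training map, they deduce a *dynamical lottery ticket hypothesis* (LTH): polylogarithmically many neurons reproduce the whole training trajectory.

The power of their logarithm is the dimension of a neuron. Images and text embeddings have thousands of dimensions, and their spectra decay slowly. Wang et al. identify high-dimensional structured data, and the design of already-compressed initializations, as directions for future work. Their motivating question therefore remains open for the data that motivated it: can the exponent $\alpha$ be improved, and by how much?

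We answer this question for two-layer feature-learning networks at a fixed horizon. The contributions are:

1. A compression theorem for Gaussian neurons in which the dimension is replaced by two geometric exponents of the input set (Section 4).
2. A dimension-free dynamical LTH, with no assumption on the training map and with a matching lower bound (Section 5).
3. A proof that inputs of high entropy admit no improvement of the exponent, and the exact optimal exponent for power-law inputs (Section 6).

For tanh networks on inputs with spectrum $j^{-a}$, the resulting values of $\alpha$ are as follows.

| Narrow network | $1<a<2$ | $a>2$ |
|---|---|---|
| Random initialization | $1$ | $1$ |
| Best subnetwork (worst-case output weights) | $1$ | $a$ |
| Best designed initialization (signed weights, standard wide network) | $1$ | $2a-1$ |

The proofs are in the appendices.

## 2 Problem Setting

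**Inputs.** Inputs lie in a compact subset $X$ of the unit ball of $\mathbb R^m$. The dimension $m$ is arbitrary and may far exceed the width.

**Definition 1.** Let $0<q\le p$ and $A\ge1$. The set $X$ is *$(p,q)$-regular* with constant $A$ if, for every $\delta\in(0,1]$,

1. $X$ lies within distance $\delta$ of a linear subspace of dimension at most $A\delta^{-p}$;
2. $X$ is covered by at most $\exp(A\delta^{-q})$ balls of radius $\delta$.

A Lipschitz image of $[0,1]^k$ is regular with $p=k$ and every $q\in(0,k]$. At the other extreme is the *power-law box*

$$X_a=\{x:\ |x_j|\le\sqrt{\lambda_j}\},\qquad \lambda_j=j^{-a}\Big/\sum_{i\le m}i^{-a},\qquad a>1 .$$

Its corners are unit vectors, and a random corner has covariance $\operatorname{diag}(\lambda_j)$. It is regular with $p=q=2/(a-1)$, uniformly in $m$. Indeed, keeping $N$ coordinates and rounding them to multiples of $N^{-a/2}$ incurs error $O(N^{(1-a)/2})$ and leaves $e^{O(N)}$ possibilities.

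**Networks.** A neuron is a pair $\theta=(v,w)\in\mathbb R\times\mathbb R^m$. A weighted network is a measure $\mu=\sum_ic_i\delta_{\theta_i}$, with output

$$f(x)=\sum_i c_i\,v_i\,\sigma(\langle w_i,x\rangle).$$

The *original network* has $d$ neurons, $c_i=1/d$, and independent $w_i\sim\mathcal N(0,I_m)$. Its output weights $v_i\in[-1,1]$ are arbitrary and may depend on the $w_i$. A *subnetwork of width $n$* keeps these neurons and replaces $c$ by a probability vector with at most $n$ nonzero entries.

The initialization is *standard* if the $v_i$ are i.i.d. and independent of the $w_i$. Taking $\mu$ to be the law of one such neuron gives the *standard infinite-width network*.

**Assumption 1.** The activation $\sigma$ is real on $\mathbb R$, and holomorphic and bounded on $|\operatorname{Im}z|<1$.

This covers tanh, the sigmoid, erf and sine.

**Training.** A *run* consists of finitely many batches $\mathcal B_t$, learning rates $\eta_t^v,\eta_t^w\ge0$ for the two layers, and a loss $\ell(f,y)$. A batch is any probability measure on $X\times\mathbb R$. We require that $\eta_t=\max(\eta_t^v,\eta_t^w)$ satisfies $\sum_t\eta_t\le T$ for a fixed horizon $T\ge1$. We also require that $\ell'=\partial_f\ell$ is bounded by $1$ and $1$-Lipschitz in $f$. Every neuron is updated by

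$$\theta^{t+1}=\theta^t-\mathop{\mathbb E}_{(x,y)\sim\mathcal B_t}\Big[\chi_t(x,y)\,\big(\eta^v_t\,\sigma(\langle w^t,x\rangle),\ \eta^w_t\,v^t\sigma'(\langle w^t,x\rangle)\,x\big)\Big],\tag{1}$$

where $\chi_t(x,y)=\ell'(f_t(x),y)$ is the *error signal*.

For $c_i=1/d$ this is SGD in the mean-field scaling. For general $c$ it is the compressed dynamics of Wang et al. (2026a), in which the gradient of neuron $i$ is divided by $c_i$. With probability weights and bounded labels, outputs stay bounded under the squared loss, so that loss is also covered after enlarging $T$.

**Error.** Let $\tilde f$ be a narrow network, trained on its own with its own error signal. Its error is

$$\mathcal E=\sup_{\text{run}}\ \sup_{t,\ x\in X}\ \mathbb E\,\big|\tilde f_t(x)-f_t(x)\big|^2 .$$

The expectation is over the initialization and the randomness of the compression. The narrow network may depend on $X$, but not on the run.

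**Notation.** We write $L=\log n$ and $\mu(F)=\int F\,d\mu$. Constants and $o(1)$ terms may depend on fixed parameters such as $p,q,A,a,\sigma,T,\varepsilon$. They never depend on $m$, $d$, the number of steps or the batch sizes.

## 3 Related Works

**Compression and lottery tickets.** The LTH is due to Frankle and Carbin (2019). Its strong variants concern approximation without training (Malach et al., 2020). The closest work is Wang et al. (2026a), from which we take the dynamical LTH and the strategy of clustering followed by moment matching. Wang et al. (2026b) compress the function computed by a fixed deep network. Both papers have rates exponential in a fixed dimension. Mei et al. (2019) give dimension-free bounds for training, at the Monte Carlo rate.

Faster rates are known for a fixed dictionary or kernel, in terms of its entropy or spectrum (Makovoz, 1996; Bach, 2017; Carrell et al., 2025). Our features are produced by training on unknown labels, so no dictionary or kernel is given in advance.

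**High-dimensional approximation.** Holomorphic maps nearly preserve the Kolmogorov widths of compact sets (Cohen and DeVore, 2016). Li and Zhang (2026) obtained the sharp exponent through a blockwise Taylor expansion, and Lemma 2 is a version of that device. Gaussian neurons are unbounded, and for them the exponent is *not* preserved when $p>2$.

Lemma 1 is a form of sub-isotropic rounding (Bansal and Garg, 2017; Bansal, 2019). The designed initialization adapts the anchored decomposition method (Kuo et al., 2010; Plaskota and Wasilkowski, 2011). That symmetry improves quadrature rates for holomorphic integrands was shown by Zech and Schwab (2020).

**Neural scaling laws.** The $1/n$ law is the variance-limited regime of Bahri et al. (2024). Power-law spectra are the usual data model in this literature (Maloney et al., 2022). Paquette et al. (2026) show that polynomial random features inherit the spectral exponent of Gaussian inputs for every $a>1$. Our threshold at $a=2$ is caused by degrees that grow with the width, which a fixed polynomial does not have.

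## 4 A Dimension-Free Compression Theorem

There are $\binom{m+k}{k}$ moments of order at most $k$, so in high dimension we cannot match even all the first moments. We match a selected family of moments, and arrange that everything unmatched averages out as it would under random sampling.

### 4.1 Matching Selected Moments

The first lemma takes the place of Tchakaloff's theorem.

**Lemma 1 (Moment matching with small variance).** Let $\mathcal V\subset\mathbb R^d$ be a subspace of dimension at most $n_0$ that contains the constant vectors. There is a random probability vector $c$ with at most $3n_0$ nonzero entries such that, for every $F\in\mathbb R^d$,

$$\mathbb E\Big(\sum_i(c_i-\tfrac1d)F_i\Big)^2\le\frac2{n_0}\,\min_{P\in\mathcal V}\frac1d\sum_i(F_i-P_i)^2 .$$

The second lemma selects the moments. Variables come in finitely many blocks $u_k$, and each degree in block $k$ has a cost $D_k$. A monomial with block degrees $\nu=(\nu_k)$ has *cost* $D^\nu=\prod_kD_k^{\nu_k}$.

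**Lemma 2 (Truncation by cost).** Let $\Phi$ be holomorphic and bounded by $B$ on $\|z-z_0\|_\infty<\rho$. Let $T_k$ be linear maps, and let $r_k>0$, $D_k>1$ and $s>0$ satisfy

$$\sum_k(r_kD_k^s)^{1/2}<\min(\rho,1/2).$$

Let $P$ consist of the Taylor terms of $F(u)=\Phi(z_0+\sum_kT_ku_k)$ with cost at most $Q$.

1. If $\|T_ku_k\|_\infty\le r_k$ for all $k$, then $|F(u)-P(u)|\le2BQ^{-s}$.
2. If $b\ge0$ and $\|T_ku_k\|_\infty\le r_kD_k^b$ whenever $D_k\le Q$, then $|P(u)|\le2BQ^b$.

### 4.2 The Compression Exponent

**Definition 2.** Let $Z\subset X$ be finite. A *$(\rho,B)$-observable on $Z$* is a real function

$$F(v,w)=\Phi\big(v,(\langle w,x\rangle)_{x\in Z}\big),$$

where $\Phi$ is holomorphic and bounded by $B$ on the complex $\rho$-neighborhood of $[-1,1]\times\mathbb R^Z$ in the sup norm.

We exclude the single critical pair $p=q=2$ throughout, and define

$$\gamma=\gamma(p,q)=\begin{cases}2/p,&p<2,\\[2pt] \dfrac{2-q}{p-q},&q<2\le p,\\[6pt] 0,&q\ge2 .\end{cases}\tag{2}$$

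The compression has three steps, whose parameters are given in Appendix A.3.

> **Algorithm 1.**
> **Step 1 (blocks).** Split $\mathbb R^m$ into orthogonal blocks on which the inputs are successively smaller.
> **Step 2 (clustering).** Partition the typical neurons into $n^{o(1)}$ cells, according to their preactivations in the leading blocks.
> **Step 3 (moment matching).** Apply Lemma 1 to the span of the low-cost monomials on each cell.

**Theorem 1 (Dimension-free compression).** Let $X$ be $(p,q)$-regular and $\varepsilon>0$. Algorithm 1 gives a random subnetwork $c$ of width $n$ with the following property. For every fixed $Z\subset X$ with $|Z|\le n^B$, and every $(\rho,B)$-observable $F$ on $Z$,

$$\mathbb E\Big(\sum_i(c_i-\tfrac1d)F(\theta_i)\Big)^2\le C\,n^{-1-\gamma+\varepsilon}.$$

The observable may depend on the original neurons, but not on the randomness in Step 3.

A heuristic explains Eq. (2). At resolution $\tau$ the inputs occupy $N=\tau^{-p}$ dimensions. There, $n$ neurons can match moments up to the degree $R$ with $(N/R)^R\approx n$. The first unmatched term has mean square about $(R\tau^2)^R$. This scale is an obstacle only if it holds more than $n$ distinct inputs, that is, if $\tau^{-q}\ge\log n$. The two ends of this range of $\tau$ give the exponents $2/p$ and $(2-q)/(p-q)$.

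## 5 Dynamical Lottery Ticket Hypothesis in Any Dimension

Once the error signal is frozen, the neurons in Eq. (1) evolve independently. Appendix C shows that the output of a trained neuron is then an observable of its initial value, with $\rho$ and $B$ depending only on $\sigma$ and $T$. Analyticity of the training map thus becomes a lemma, and Theorem 1 applies.

**Theorem 2 (Dynamical LTH).** Let $\sigma$ satisfy Assumption 1, let $X$ be $(p,q)$-regular, and let $\varepsilon>0$. For all $m$, $d$ and $n$, the original network has a random subnetwork of width $n$ with

$$\mathcal E\le C\,n^{-1-\gamma(p,q)+\varepsilon}.$$

The subnetwork is chosen from $X$ and the initial neurons, without knowledge of the labels, batches, loss or learning rates.

A set in a fixed dimension is $(p,p)$-regular for every $p>0$, so in that case the error decays faster than every power of $n$. In general the exponent cannot be raised, even by a network that is not a subnetwork.

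**Theorem 3 (Optimality).** Let $\sigma=\tanh$ and $\varepsilon>0$, and let $n$ be large. There are a $(p,q)$-regular set $X$ with $A=1$ and a function $v:\mathbb R^m\to[-1,1]$ with the following property. If $d\ge n^{2+\gamma}$ and $v_i=v(w_i)$, then every weighted tanh network with $n$ neurons has

$$\mathcal E\ge n^{-1-\gamma(p,q)-\varepsilon}.$$

Its parameters may be arbitrary real numbers, chosen with full knowledge of the original network. When $p=q=2/(a-1)$, one may instead take $X=X_a$ with any $m\ge n$.

## 6 When Neural Scaling Laws Can Be Improved

Theorem 3 uses unfavorable output weights. We now take the standard infinite-width network as the target, and allow the narrow network any random neurons and any real weights $c_i$. Let $\mathcal E^*_n$ be the infimum of $\mathcal E$ over all such networks with $n$ neurons.

Ordinary random initialization gives $\mathcal E_n^*\le C/n$. High entropy alone rules out a better exponent.

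**Theorem 4 (Incompressible inputs).** Let $\sigma=\tanh$, $n\ge2$ and $0<\delta\le1$. Suppose $X$ contains $4n$ unit vectors that pairwise satisfy $|\langle x,x'\rangle|\le1-\delta^2$. Then, with an absolute constant $C$,

$$\mathcal E_n^*\ge n^{-1}\exp\big(-C\sqrt{\log n}\,/\delta\big).$$

If $X$ has $4n=\exp(\delta^{-q})$ such vectors, the bound is $n^{-1}\exp(-C(\log n)^{1/2+1/q})$. This is $n^{-1-o(1)}$ when $q>2$. The threshold in Eq. (2) therefore persists under standard initialization.

For power-law inputs we obtain the exact exponent on both sides of the threshold.

**Theorem 5 (Optimal scaling law).** Let $\sigma=\tanh$, $X=X_a$ and $m\ge2n$, with $n$ large.

1. If $1<a<2$, then $\ n^{-1}\exp\big(-C(\log n)^{a/2}\big)\le\mathcal E^*_n\le Cn^{-1}$.
2. If $a>2$, then $\ C^{-1}n^{-(2a-1)}\le\mathcal E_n^*\le Cn^{-(2a-1)+\varepsilon}$ for every $\varepsilon>0$.

The upper bounds hold for every $m$ and every activation satisfying Assumption 1.

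The optimal exponent thus jumps from $1$ to $3$ as $a$ crosses $2$. Both lower bounds are witnessed by randomly sampled corners of $X_a$, so they do not rely on unusual inputs.

## 7 Discussion and Outlook

The ambient dimension does not decide whether training can be compressed. Among regular input sets, the width exponent can be improved when an input takes fewer than about $\delta^{-2}$ bits at resolution $\delta$, and in general cannot when it takes more. Below this threshold, the gain depends on both the linear and the nonlinear complexity of the inputs.

The results concern one hidden layer and a fixed horizon. They do not cover scaling laws in which the training time grows with the width, and they do not address dataset compression. The constants and the $n^{o(1)}$ factors may be large, and we make no claim about running time.

Two questions remain within this setting. One is the critical case $a=2$. The other is whether the exponent $2a-1$ requires negative weights. With nonnegative weights, Theorems 2 and 5 place it between $a$ and $2a-1$.

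## Appendix A. Lemmas and Proof of the Compression Theorem

We use four standard facts about $w\sim\mathcal N(0,I_m)$; see Ledoux and Talagrand (1991). Their constants are absolute, and $N(S,\delta)$ denotes a Euclidean covering number.

- **Dudley's bound.** $\mathbb E\sup_{x\in S}\langle w,x\rangle\le C\int_0^\infty\sqrt{\log N(S,\delta)}\,d\delta$.
- **Isoperimetry.** The Euclidean $r$-neighborhood of a set of probability at least $1/2$ has probability at least $1-e^{-r^2/2}$.
- **Dual Sudakov inequality.** For any seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E|w|/\delta)^2)$ seminorm balls of radius $\delta$.
- **Hypercontractivity.** A polynomial $P(w)$ of degree $R$ satisfies $\|P\|_{L^r}\le(r-1)^{R/2}\|P\|_{L^2}$ for $r\ge2$.

### A.1 Lemma 1

*Proof.* We first show that every subspace $U\subset\mathbb R^j$ with $\dim U\ge j/2$ admits a matrix $S\succeq0$ of trace $1$, with range in $U$, such that $S\preceq2\operatorname{diag}S$.

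Suppose not. Apply the minimax theorem to $\operatorname{tr}[Y(2\operatorname{diag}S-S)]$, where $Y\succeq0$ has trace $1$. It gives a $Y$ with $u^\top Yu>2u^\top(\operatorname{diag}Y)u$ for all unit vectors $u\in U$. This strict inequality survives adding a small multiple of the identity to $Y$. Then $(\operatorname{diag}Y)^{-1/2}Y(\operatorname{diag}Y)^{-1/2}$ is positive semidefinite, has trace $j$, and has at least $j/2$ eigenvalues greater than $2$. This is impossible.

If $d\le n_0$, take $c$ uniform. Otherwise let $y^0=(n_0/d)\mathbf 1$. Consider random vectors $y$ in the polytope $\{y\in[0,1]^d:y-y^0\perp\mathcal V\}$ that satisfy

$$\mathbb Ey=y^0,\qquad\operatorname{Cov}y\preceq2\operatorname{diag}\operatorname{Cov}y .$$

The constant vector $y^0$ is one of them. Choose one that maximizes $\mathbb E\|y\|^2$. The first two moments range over the convex hull of a compact set, so the maximum is attained by a law with finite support.

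Suppose an atom has $j\ge2n_0$ coordinates in $(0,1)$. The vectors supported on these coordinates and orthogonal to $\mathcal V$ form a subspace of dimension at least $j/2$. Take $S=\sum_ls_lu_lu_l^\top$ as above, in spectral form. For small $h>0$, move the atom by each of $\pm hu_l$ with probability $s_l/2$. This keeps the mean and adds a positive multiple of $S$ to the covariance, contradicting maximality.

Since $\sum_iy_i=n_0$, at most $n_0$ coordinates equal $1$. Hence $c=y/n_0$ is a probability vector with at most $3n_0$ nonzero entries. Finally, $\operatorname{Var}y_i\le\mathbb Ey_i=n_0/d$. So for every $P\in\mathcal V$,

$$\mathbb E\langle y-y^0,F\rangle^2=\mathbb E\langle y-y^0,F-P\rangle^2\le\frac{2n_0}d\|F-P\|^2 .$$

Divide by $n_0^2$. ∎

### A.2 Lemma 2

*Proof.* Put $e_k=(r_kD_k^s)^{1/2}$ and suppose $\|T_ku_k\|_\infty\le r_k$ for all $k$. The function $\zeta\mapsto\Phi(z_0+\sum_k\zeta_kT_ku_k)$ is holomorphic and bounded by $B$ on the polydisc with radii $e_k/r_k=D_k^s/e_k>1$. Its coefficient of $\zeta^\nu$ is the Taylor term $F_\nu(u)$ of block degrees $\nu$. Cauchy's estimate gives

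$$|F_\nu(u)|\le B\,(D^\nu)^{-s}\prod_ke_k^{\nu_k}.$$

Also $\sum_\nu\prod_ke_k^{\nu_k}=\prod_k(1-e_k)^{-1}\le2$. Summing over $D^\nu>Q$ proves part 1. In part 2, homogeneity multiplies the bound on each retained term by at most $(D^\nu)^b\le Q^b$. ∎

### A.3 Theorem 1

*Proof.* We may assume that $n$ is large and $\varepsilon<1$. If $q\ge2$, apply Lemma 1 with $\mathcal V$ the constants and $n_0=\lfloor n/3\rfloor$.

Now let $q<2$. Fix a large integer $J=J(p,q,\varepsilon)$ and set

$$\kappa=L^{1/J},\qquad\Lambda=\kappa L,\qquad Q=n^{1-\varepsilon},\qquad s=(1-\varepsilon)\gamma/2 .$$

Then $\kappa\to\infty$, so $e^{-\Lambda/2}$ decays faster than every power of $n$.

**Blocks.** Let $H_k$ be the sum of the subspaces in Definition 1 for $\delta=\kappa^{-1},\dots,\kappa^{-k}$. Then $\dim H_k\le N_k:=2A\kappa^{pk}$. Put

$$k_0=\lfloor(J-1)/p\rfloor,\qquad k_1=\lfloor J/q\rfloor\ge k_0,\qquad\phi(k)=k-\tfrac12\min(qk,J).$$

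Define costs and radii by

$$D_{k_0}=\kappa,\quad r_{k_0}=\kappa^{-s-1},\qquad D_k=\kappa^{pk-J+2},\quad r_k=\kappa^{3-\phi(k)}\quad(k>k_0).$$

Every $D_k$ is at least $\kappa$. Let $K$ be the first index with $D_K>Q$, so that $k_1<K\le CL$.

Let $\Pi_{k_0}$ be the orthogonal projection onto $H_{k_0}$. For $k_0<k<K$, let $\Pi_k$ project onto $H_k\cap H_{k-1}^\perp$, and let $\Pi_K$ project onto $H_{K-1}^\perp$. These projections sum to the identity, and

$$\|\Pi_kx\|\le\kappa^{1-k}\qquad(x\in X,\ k>k_0).\tag{3}$$

**The hypothesis of Lemma 2.** Eq. (2) implies $\gamma(p-q)\le2-q$ and $\gamma p\le2$. Consequently,

$$\tfrac\gamma2(pk-J)\le\phi(k)\qquad\text{for all real }k\ge0 .$$

For $k\le J/q$, this follows from $pk-J\le(p-q)k$. Beyond $J/q$, the right side has slope $1$ and the left side has slope $\gamma p/2\le1$.

Since also $\phi(k)\ge(1-q/2)k$, we obtain for $k>k_0$

$$\log_\kappa(r_kD_k^s)\le3+2s-\varepsilon(1-q/2)k\le-\tfrac\varepsilon2(1-q/2)k .$$

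The last inequality holds when $J$, and hence $k_0$, is large enough. This fixes $J$. Together with $r_{k_0}D_{k_0}^s=1/\kappa$, it gives $\sum_k(r_kD_k^s)^{1/2}\to0$.

**Clustering.** For $k_0<k\le k_1$, consider the seminorm $|w|_k=\sup_{x\in X}|\langle w,\Pi_kx\rangle|$. Dudley's bound and Eq. (3) give

$$\mathbb E|w|_k\le g_k:=C\kappa^{(1-k)(1-q/2)}.$$

Let $G_k$ be the Euclidean $\sqrt\Lambda$-neighborhood of $\{|w|_k\le2g_k\}$. By Markov's inequality and isoperimetry, it has probability at least $1-e^{-\Lambda/2}$. By the dual Sudakov inequality, it is covered by $\exp(C\Lambda/\kappa^2)=\exp(CL/\kappa)$ seminorm balls of radius $(\kappa+2)g_k\le r_k/2$.

Fix an orthonormal basis of $H_{K-1}$ adapted to the blocks. Let $G$ consist of the $w\in\bigcap_kG_k$ whose coordinates in this basis are all at most $\sqrt\Lambda$ in modulus. Since $N_{K-1}\le2ALQ$, the probability of $w\notin G$ decays faster than every power of $n$.

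Partition $[-1,1]\times G$ into cells such that any two points of a cell satisfy

$$|v-v'|\le r_{k_0},\qquad\|\Pi_{k_0}(w-w')\|\le r_{k_0},\qquad|w-w'|_k\le r_k\quad(k_0<k\le k_1).$$

Use a grid for the first two conditions and the coverings above for the third. Since $N_{k_0}\le2AL/\kappa$ and $k_1$ is constant, $\exp(CL\log L/\kappa)=n^{o(1)}$ cells suffice.

**Moment matching.** In each cell choose a point $(v^*,w^*)$ and use the block variables

$$u_{k_0}=\big(v-v^*,\Pi_{k_0}(w-w^*)\big),\qquad u_k=\begin{cases}\Pi_k(w-w^*),&k_0<k\le k_1,\\ \Pi_kw,&k>k_1 .\end{cases}$$

Monomials of cost at most $Q$ do not involve $u_K$. Summing $(Q/\text{cost})^{1+\varepsilon}$ over all monomials in the other blocks shows that their number is at most

$$Q^{1+\varepsilon}\prod_{k_0\le k<K}\big(1-D_k^{-1-\varepsilon}\big)^{-(N_k+1)}\le Q^{1+\varepsilon}e^{CL/\kappa}.$$

Here we used $N_k/D_k=2AL/\kappa^2$ for $k>k_0$, and $\sum_kD_k^{-\varepsilon}\le1$.

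Let $\mathcal V$ be spanned by the constants and by these monomials times the indicators of their cells, all evaluated at the $d$ neurons. Then $\dim\mathcal V\le n^{1-\varepsilon^2+o(1)}\le\lfloor n/3\rfloor$. Draw $c$ from Lemma 1 with $n_0=\lfloor n/3\rfloor$.

**The error.** On a cell, $F=\Phi(z_0+\sum_kT_ku_k)$. Here $z_0\in[-1,1]\times\mathbb R^Z$, and $T_k$ records the contribution of block $k$ to $v$ and to the preactivations on $Z$. Let $P$ be the truncation from Lemma 2 on each cell, and let $P=0$ when $w\notin G$. Its values at the neurons form a vector in $\mathcal V$.

For $k\le k_1$, the definition of the cells gives $\|T_ku_k\|_\infty\le r_k$. For $k>k_1$ we have $r_k\ge\sqrt\Lambda\,\kappa^{1-k}$. By Eq. (3) and a union bound, a Gaussian neuron satisfies $\|T_ku_k\|_\infty\le r_k$ for all $k>k_1$, except with probability $2K|Z|e^{-\Lambda/2}$. Part 1 of Lemma 2 therefore gives $|F-P|\le2BQ^{-s}$ outside an event of superpolynomially small probability.

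On that event we still have $|F-P|\le3BQ^J$. This is clear if $w\notin G$. If $w\in G$ and $k_1<k<K$, then

$$\|T_ku_k\|_\infty\le\sqrt{\Lambda N_k}\,\kappa^{1-k}\le r_kD_k^J,$$

so part 2 of Lemma 2 applies.

Hence $\mathbb E\,\frac1d\sum_i(F-P)^2(\theta_i)\le CQ^{-2s}$. Applying Lemma 1 conditionally on the neurons bounds the error by $Cn^{-1-(1-\varepsilon)^2\gamma}$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## Appendix B. The Exponents Are Optimal

### B.1 Hermite Coefficients

Let $h_R$ be the orthonormal Hermite polynomial of degree $R$, and let $g\sim\mathcal N(0,1)$. Put $\beta_R(\tau)=\mathbb E[\tanh(\tau g)h_R(g)]$. For unit vectors $y,y'$ we use the identity

$$\mathbb E\,h_R(\langle w,y\rangle)\,h_{R'}(\langle w,y'\rangle)=\mathbf 1_{R=R'}\langle y,y'\rangle^R .$$

We also have $\tanh u=\int_0^\infty\frac{\sin(\zeta u)}{\sinh(\pi\zeta/2)}\,d\zeta$ and $\mathbb E[e^{i\zeta g}h_R(g)]=(i\zeta)^Re^{-\zeta^2/2}/\sqrt{R!}$. For odd $R$, these give

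$$|\beta_R(\tau)|=\frac1{\sqrt{R!}}\int_0^\infty\frac{(\zeta\tau)^Re^{-\zeta^2\tau^2/2}}{\sinh(\pi\zeta/2)}\,d\zeta .$$

Restrict the integral to $[R,R+1]$, or to $[\sqrt R,\sqrt R+1]$ when $\tau=1$, and use Stirling's formula. This yields

$$\beta_R(\tau)^2\ge(\tau^2R/C)^R\quad\text{if }\tau^2R\le1,\qquad\qquad|\beta_R(1)|\ge e^{-C\sqrt R}.\tag{4}$$

### B.2 Theorem 3

*Proof.* We may assume $\varepsilon<1/5$. It suffices to prove the bound with $5\varepsilon$ in place of $\varepsilon$.

**The input set.** We choose an integer $N\le n$ and an odd integer $R$ such that

$$(N/2R)^R\ge128M,\qquad\text{where }M=nN\lceil L^2\rceil .\tag{5}$$

Put $\tau=N^{-1/p}$ and $\beta=\beta_R(\tau)$. There are two cases.

- If $p<2$, let $R$ be a large odd constant and $N=\lceil n^{1/(R-1)}L^2\rceil$. Then $M=n^{R/(R-1)+o(1)}$, and Eq. (4) gives $\beta^2\ge n^{-(2/p)R/(R-1)-o(1)}$.
- If $p\ge2$, put $q_0=\min(q,2)<p$ and $N=\lceil(2L)^{p/q_0}\rceil$. Let $R$ be the least odd integer satisfying Eq. (5), so that $R\sim L/((p/q_0-1)\log L)$. Then $M=n^{1+o(1)}$ and $\tau^2R\le1$. Eq. (4) gives $\beta^2\ge n^{-(2-q_0)/(p-q_0)-o(1)}$.

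In both cases, for large $n$,

$$M\le n^{1+\varepsilon},\qquad\beta^2\ge n^{-\gamma-\varepsilon},\qquad R=o(L),\qquad\log M\le\tau^{-q}.$$

Independent uniform points $y,y'\in\{\pm N^{-1/2}\}^N$ satisfy $\mathbb E\langle y,y'\rangle^{2R}\le(2R/N)^R$. By Eq. (5), there are points $y_1,\dots,y_M$ of this cube for which the matrix $\Gamma_{jl}=\langle y_j,y_l\rangle^R$ obeys

$$\|\Gamma-I\|_F^2\le M/128 .\tag{6}$$

Let $X=\{\tau y_j\}$. For $\delta\ge\tau$ it lies within $\delta$ of the origin. For $\delta<\tau$ it spans at most $N\le\delta^{-p}$ dimensions and has at most $\exp(\delta^{-q})$ points. So it is $(p,q)$-regular with $A=1$.

**Counting narrow networks.** Following Bartlett and Williamson (1996), substitute $u_{ik}=\exp(2\tau w_{ik}/\sqrt N)$. Then

$$\tanh\langle w_i,\tau y\rangle=\frac{U_i^+-U_i^-}{U_i^++U_i^-},\qquad U_i^\pm=\prod_{k:\ \pm y_k>0}u_{ik}.$$

After clearing the positive denominators, the sign of $\tilde f(\tau y_j)$ is the sign of a polynomial of degree at most $nN+1$ in $n(N+1)$ variables.

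Warren's bound states that $M\ge k$ polynomials of degree at most $D$ in $k$ real variables realize at most $(8eDM/k)^k$ sign vectors, zeros allowed (Goldberg and Jerrum, 1995). Networks with $n$ neurons thus realize at most $e^{CnNL}=e^{o(M)}$ sign vectors on $X$.

Draw $\xi\in\{\pm1\}^M$ uniformly. By Hoeffding's inequality, it differs from a given sign vector in fewer than $M/4$ places with probability at most $e^{-M/8}$. By Eq. (6) and Markov's inequality, $\|\Gamma\xi-\xi\|\le\sqrt M/8$ with probability at least $1/2$. Fix a $\xi$ that has this property and differs from every realizable sign vector in at least $M/4$ places. For every $\omega>0$ and every narrow network,

$$\big\|(\tilde f(\tau y_j))_j-\omega\Gamma\xi\big\|\ge\omega\sqrt M\,\big(\tfrac12-\tfrac18\big).\tag{7}$$

**The original network.** Let

$$P(w)=\operatorname{sign}(\beta)\,M^{-1/2}\sum_j\xi_jh_R(\langle w,y_j\rangle).$$

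Then $\mathbb EP^2=\xi^\top\Gamma\xi/M\le2$, and $\mathbb E[P(w)\tanh\langle w,\tau y_j\rangle]=|\beta|M^{-1/2}(\Gamma\xi)_j$.

Let $v(w)$ be $n^{-\varepsilon}P(w)$ clipped to $[-1,1]$. For each fixed $r\ge2$, hypercontractivity and $R=o(L)$ give

$$\mathbb E|v-n^{-\varepsilon}P|\le\mathbb E|n^{-\varepsilon}P|^r\le n^{-\varepsilon r+o(1)}.$$

Put $\omega=n^{-\varepsilon}|\beta|M^{-1/2}$, so that $\omega^2\ge n^{-1-\gamma-4\varepsilon}$. Taking $r$ large, we obtain for every $j$

$$\|f_0(\tau y_j)-\omega(\Gamma\xi)_j\|_{L^2}\le d^{-1/2}+n^{-\varepsilon r+o(1)}=o(\omega).$$

Averaging over $j$ and using Eq. (7) gives $\mathcal E\ge\omega^2/10\ge n^{-1-\gamma-5\varepsilon}$.

Finally, let $p=q=2/(a-1)$. Multiplying $\tau$ by $(\sum_{j\ge1}j^{-a})^{-1/2}$ places $X$ inside $X_a$. This changes the bound on $\beta^2$ only by a factor $C^{-R}=n^{-o(1)}$. ∎

### B.3 Theorem 4 and the Lower Bounds in Theorem 5

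*Proof.* Consider the run with one step on a single input $x'$, with $\ell(f,y)=-f$, $\eta^v_0=1$ and $\eta^w_0=0$. For the narrow network,

$$\tilde f_1(x)-\tilde f_0(x)=\sum_ic_i\,\sigma(\langle w_i,x\rangle)\,\sigma(\langle w_i,x'\rangle).$$

This is a kernel of rank at most $n$. For the infinite-width network and unit inputs, the same difference is

$$\mathcal K(x,x')=\sum_R\beta_R(1)^2\langle x,x'\rangle^R,$$

and every term of this sum is positive semidefinite. At each pair $(x,x')$, the two kernels differ by at most $4\mathcal E$ in mean square.

Let $\pi$ be a finitely supported distribution on unit vectors of $X$. Let $k_1\ge k_2\ge\dots$ be the eigenvalues of $\mathcal K$ on $L^2(\pi)$. Averaging over $x,x'\sim\pi$ and applying the Eckart–Young theorem gives

$$4\mathcal E_n^*\ge\sum_{j>n}k_j^2 .\tag{8}$$

**Theorem 4.** Let $\pi$ be uniform on the $M=4n$ given vectors. Let $R$ be the least odd integer with $2\delta^2R\ge\log(128M)$. The matrix $\Gamma=(\langle x,x'\rangle^R)$ then satisfies Eq. (6), so at most $M/32$ of its eigenvalues are below $1/2$. Hence $k_{2n}\ge\beta_R(1)^2/(2M)$. Eqs. (4) and (8) give $\mathcal E_n^*\ge n^{-1}e^{-C\sqrt R}$, as claimed.

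**Theorem 5, $a<2$.** Draw $4n$ independent uniform corners of $X_a$, and let $N=\lceil24\log(4n)\rceil$. By Hoeffding's inequality, with high probability every pair agrees in at least $N/4$ of the first $N$ signs and disagrees in at least $N/4$ of them. Then $|\langle x,x'\rangle|\le1-N\lambda_N/2$. Apply Theorem 4 with $\delta^2=N\lambda_N/2\ge L^{1-a}/C$.

**Theorem 5, $a>2$.** Let $\pi$ be uniform on all corners. The kernel $\langle x,x'\rangle$ has eigenvalues $\lambda_j$, so $k_j\ge\beta_1(1)^2\lambda_j$. Keeping the terms $n<j\le2n$ in Eq. (8) gives $\mathcal E_n^*\ge n^{1-2a}/C$. ∎

## Appendix C. Proof of the Dynamical LTH

Fix a run and prescribe real signals $\chi=(\chi_t)$ with $|\chi_t|\le1$. Eq. (1) then defines the *frozen output* of one neuron,

$$F^\chi_{t,x}(\theta^0)=v^t\sigma(\langle w^t,x\rangle).$$

A network with initial measure $\mu$ and its own signals $\chi$ has $f_t(x)=\mu(F^\chi_{t,x})$. We write $\|\chi\|_t=\sum_{t'<t}\eta_{t'}\mathbb E_{\mathcal B_{t'}}|\chi_{t'}|$.

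Let $Z\subset X$ contain $x$ and all inputs of the run. Eq. (1) closes on $v$ and the preactivations $h(z)=\langle w,z\rangle$ for $z\in Z$:

$$v^{t+1}=v^t-\eta^v_t\,\mathbb E[\chi_t\,\sigma(h^t(x'))],\qquad h^{t+1}(z)=h^t(z)-\eta_t^w\,v^t\,\mathbb E[\chi_t\,\sigma'(h^t(x'))\langle x',z\rangle].$$

The expectations are over $(x',y)\sim\mathcal B_t$. This recursion makes sense for any bounded measurable initial function $h^0$, linear or not.

**Lemma 3 (Training is analytic).** There are $\rho,B>0$, depending only on $\sigma$ and $T$, with the following property. Around any real $(v^0,h^0,\chi)$ with $|v^0|\le1$ and $|\chi|\le1$, the frozen output extends holomorphically, with bound $B$, to all complex perturbations satisfying

$$|\delta v^0|<\rho,\qquad\|\delta h^0\|_\infty<\rho,\qquad\|\delta\chi\|_t<\rho .$$

*Proof.* The real trajectory has $|v^t|\le1+T\sup|\sigma|$. By Cauchy's estimate, $\sigma'$ and $\sigma''$ are bounded on $|\operatorname{Im}z|\le1/2$. Let $e_t=\max(|\delta v^t|,\|\delta h^t\|_\infty)$. As long as $e_t\le1/2$,

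$$e_{t+1}\le(1+C\eta_t)e_t+C\eta_t\,\mathbb E_{\mathcal B_t}|\delta\chi_t| .$$

Choose $\rho$ with $e^{CT}(1+C)\rho\le1/2$. By induction, the perturbed trajectory stays within $1/2$ of the real one. Each step is holomorphic there, and the output is bounded. ∎

For a holomorphic function $F(v,w)$, let $\|F\|_*$ be the supremum of $|F|$ over the complex domain

$$\operatorname{dist}(v,[-1,1])<\rho,\qquad\sup_{x\in X}|\langle\operatorname{Im}w,x\rangle|<\rho .$$

Lemma 3, together with Cauchy's estimate along the segment from $\chi$ to $\tilde\chi$, gives

$$\|F^\chi_{t,x}\|_*\le B,\qquad\|F^{\tilde\chi}_{t,x}-F^\chi_{t,x}\|_*\le(B/\rho)\,\|\tilde\chi-\chi\|_t .\tag{9}$$

**Lemma 4 (Stability).** Let $\mu$ be the wide network and $\chi$ its signals. Suppose the narrow network $\tilde\mu$ always satisfies $|\tilde\mu(F)|\le C_0\|F\|_*$ for all $F$. Then

$$\mathcal E\le C\sup_{\text{run},\,t,\,x}\mathbb E\,\big|(\tilde\mu-\mu)(F^\chi_{t,x})\big|^2 ,$$

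where $C$ depends only on $C_0$, $\sigma$ and $T$.

*Proof.* By Eq. (9) and the Lipschitz property of $\ell'$,

$$|\tilde f_t(x)-f_t(x)|\le|(\tilde\mu-\mu)(F^\chi_{t,x})|+C\sum_{t'<t}\eta_{t'}\,\mathbb E_{\mathcal B_{t'}}|\tilde f_{t'}-f_{t'}| .$$

Take $L^2$ norms, then the supremum over $x$, and apply the discrete Grönwall inequality. ∎

Probability measures on $[-1,1]\times\mathbb R^m$ satisfy the hypothesis with $C_0=1$. In particular, $n$ independent standard neurons follow the infinite-width network with $\mathcal E\le C/n$. This is the upper bound in Theorem 5 for $a<2$.

*Proof of Theorem 2.* Use the subnetwork of Theorem 1, and fix a run, a step $t$ and an input $x$. By Lemma 4, it suffices to bound the compression error of $F=F^\chi_{t,x}$. The run may use too many inputs for Theorem 1, so we first subsample it.

Divide $[0,T']$, where $T'=\sum_t\eta_t$, into consecutive intervals of lengths $\eta_t$, one for each step. Also divide it into $M=\lceil n^{1+\gamma}\rceil$ equal strata. Independently in each stratum $j$, draw a uniform point, let $t_j$ be the step containing it, and draw $z_j\sim\mathcal B_{t_j}$. These draws are independent of the neurons and of $c$.

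Write the frozen update as $\theta^{t+1}=\theta^t+\eta_t\mathbb E_{z\sim\mathcal B_t}\,g_t(\theta^t,z)$, and define

$$\hat\theta^{t+1}=\hat\theta^t+\frac{T'}M\sum_{j:\ t_j=t}g_t(\hat\theta^t,z_j),\qquad\hat\theta^0=\theta^0 .$$

Both trajectories have $|v|\le C$. On that region $g_t$ is bounded and Lipschitz in the Euclidean norm, uniformly in $m$. Grönwall's inequality gives $\max_t\|\hat\theta^t-\theta^t\|\le C\max_t\|\xi_t\|$, where

$$\xi_t=\frac{T'}M\sum_{j:\ t_j<t}g_{t_j}(\theta^{t_j},z_j)-(\theta^t-\theta^0).$$

Condition on the neurons. Up to a contribution $O(1/M)$ from one incomplete stratum, $\xi_t$ is a partial sum of $M$ independent centered vectors of norm $O(1/M)$. Doob's inequality gives $\mathbb E\max_t\|\xi_t\|^2\le C/M$.

The output $\hat F$ of the subsampled recursion therefore satisfies $\mathbb E|\hat F(\theta_i)-F(\theta_i)|^2\le C/M$ for every $i$, conditionally on the neurons and on $c$. Since $\sum_i|c_i-1/d|\le2$,

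$$\mathbb E\Big(\sum_i(c_i-\tfrac1d)(F-\hat F)(\theta_i)\Big)^2\le C/M .$$

The subsampled recursion is itself a frozen run with horizon at most $T$. By Lemma 3, $\hat F$ is a $(\rho,B)$-observable on a set of at most $M+1$ inputs, and this set is independent of the neurons. Enlarge $B$ so that $M+1\le n^B$, and apply Theorem 1 conditionally on the subsample. ∎

## Appendix D. An Initialization with Exponent $2a-1$

*Proof of the upper bound in Theorem 5 for $a>2$.* Let $\mu$ be the law of a standard neuron, and let $n$ be large. We construct a random signed measure $\tilde\mu$ with at most $n$ atoms such that, for every $F$,

$$|\tilde\mu(F)|\le C\|F\|_*\ \text{ always},\qquad\mathbb E|\tilde\mu(F)-\mu(F)|^2\le Cn^{1-2a+\varepsilon}\|F\|_*^2 .\tag{10}$$

The signals of the infinite-width network are deterministic, so Eqs. (9) and (10) and Lemma 4 then prove the theorem. Below we normalize $\|F\|_*=1$.

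**Decomposition.** For $U\subset\{1,\dots,m\}$, let $\mu_U$ be the law of a standard neuron with the coordinates of $w$ outside $U$ set to zero. Put

$$\Delta_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\mu_U,\qquad\text{so that}\qquad\mu=\sum_S\Delta_S .$$

Differentiating a Gaussian expectation in the variance of coordinate $j$ applies $\frac12\partial_j^2$ to the integrand. Hence

$$\Delta_S(F)=2^{-|S|}\int_{[0,1]^S}\mathbb E\Big[\Big(\prod_{j\in S}\partial_j^2\Big)F\big(v,(\sqrt{\tau_j}\,w_j)_{j\in S},0\big)\Big]\,d\tau .$$

On the box, $\sup_{x\in X_a}|\langle u,x\rangle|\le\sum_jj^{-a/2}|u_j|$. We may therefore use Cauchy's estimate with radius $\rho j^{a/2}/(2|S|)$ in each coordinate $j\in S$. This gives

$$|\Delta_S(F)|\le b_S:=(2|S|/\rho)^{2|S|}\prod_{j\in S}j^{-a},\qquad b_\emptyset=1 .$$

Since $a>2$, we can choose $\vartheta\in(1/a,1/2)$. Then, uniformly in $m$,

$$\sum_Sb_S^\vartheta\le\sum_{k\ge0}\frac{(2k/\rho)^{2k\vartheta}}{k!}\Big(\sum_{j\ge1}j^{-a\vartheta}\Big)^k=:C_1<\infty .$$

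**Sampling the terms.** Discard the sets with $b_S<n^{-2a}$. Their total contribution to $\mu(F)$ is at most $C_1n^{-2a(1-\vartheta)}\le C_1n^{-a}$. A set of size $k$ has $b_S\le C^kk^{-(a-2)k}$, so every remaining set has $|S|\le CL/\log L$.

Let $N=\lfloor n^{1-\varepsilon'}\rfloor$ for a small $\varepsilon'>0$. Call a remaining set *large* if $b_S^\vartheta\ge1/N$. There are at most $C_1N$ large sets. From the other remaining sets, draw $S_1,\dots,S_N$ independently with probabilities $\pi_S\propto b_S^\vartheta$. Define

$$\mu'=\sum_{S\text{ large}}\Delta_S+\frac1N\sum_{i=1}^N\frac{\Delta_{S_i}}{\pi_{S_i}},$$

omitting the second sum if there is nothing to draw.

Every set that can be drawn satisfies

$$|\Delta_S(F)|/\pi_S\le C_1b_S^{1-\vartheta}\le C_1N^{1-1/\vartheta}.$$

Also $\sum_Sb_S\le C_1^{1/\vartheta}$. It follows that $|\mu'(F)|\le C$ always, and that

$$\mathbb E|\mu'(F)-\mu(F)|^2\le C\big(N^{1-2/\vartheta}+n^{-2a}\big).\tag{11}$$

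For the remaining sets, $2^{|S|}=n^{o(1)}$ and $1/\pi_S\le C_1n^a$. Thus $\mu'$ is a combination of $Nn^{o(1)}$ measures $\mu_U$ with $|U|\le CL/\log L$. The absolute values of its coefficients sum to at most $n^{a+1}$.

**Discretization.** We replace each such $\mu_U$ by $n^{o(1)}$ atoms, at a cost of $O(n^{-2a-1})$ uniformly in $F$.

First restrict to $\|w\|^2\le L\log L$. This removes probability at most $2^{|U|/2}e^{-L\log L/4}$, which is superpolynomially small.

Choose $\iota\in(1/(a-1),1)$. By the Cauchy–Schwarz inequality, for some constant $c_0\in(0,1)$,

$$\sum_{j>L^\iota}j^{-a/2}|w_j|\le C\sqrt{L\log L}\;L^{-\iota(a-1)/2}\le L^{-c_0}.$$

Partition the restricted set by a grid of side $L^{-2}$ in $v$ and in the coordinates $j\le L^\iota$. There are $\exp(CL^\iota\log L)=n^{o(1)}$ cells. In each cell, choose a point and set its coordinates $j>L^\iota$ to zero, obtaining $\theta^*$.

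For $\theta$ in the cell, the function $\zeta\mapsto F(\theta^*+\zeta(\theta-\theta^*))$ is holomorphic and bounded by $1$ for $|\zeta|<\rho L^{c_0}/2$. The Taylor polynomial of $F$ at $\theta^*$, of a suitable degree $R=O(L/\log L)$, therefore has error at most $n^{-2a-1}$ on the cell.

Tchakaloff's theorem states that a compactly supported positive measure on $\mathbb R^k$ has the same moments up to degree $R$ as some positive measure on at most $\binom{k+R}{R}$ points of its support. Apply it on each cell, with $k=|U|+1$. Each cell needs at most $2^{|U|+1+R}=n^{o(1)}$ atoms, which gives the required replacement of $\mu_U$.

Making these replacements in $\mu'$ yields $\tilde\mu$. It has $Nn^{o(1)}\le n$ atoms, and $|\tilde\mu(F)-\mu'(F)|\le Cn^{-a}$ always. Taking $\vartheta$ close to $1/a$ and $\varepsilon'$ small in Eq. (11) proves Eq. (10). ∎
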